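\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{Optimal iterative regularization by reusing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopped primal-dual algorithms regularize a linear system $Ax=b$ with a penalty that is merely convex. Vega, Molinari, Rosasco and Villa observed that reusing the equations inside each iteration makes these algorithms faster in experiments. Their bounds show no such gain: at noise level $\delta$ they require of order $\|A\|/\delta$ iterations and give a residual of order $\sqrt\delta$. We first show that their algorithm has a residual of order $\delta$, under the same assumptions. We then prove that reusing data lowers the complexity, if the residuals met during the projections are used to update the dual variable. With $N$ proximal evaluations and $K$ passes over the data, the resulting method has an expected Lagrangian gap of order
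\[
\frac{\|x\|\,\|A^*u\|}{N}+\frac{\|x\|\,\|u\|\max_j\|a_j\|}{K}+\|u\|\,\delta ,
\]
where $(x,u)$ is a saddle point and the $a_j$ are the rows of $A$. The norm of $A$ does not appear. With $d$ equations, the number of passes drops by a factor of order up to $\sqrt d$. Under a H\"older source condition of order $\nu\le1$, the number of proximal evaluations drops from $\delta^{-1}$ to $\delta^{-\nu}$. All three terms are optimal among zero-respecting methods, for every $N$ and $K$, and no such method attains the bound using only products with $A$ and $A^*$.
\end{abstract}

\section{Introduction}

In sparse recovery, imaging and matrix completion, one looks for the solution of a linear system that minimizes a convex penalty $J$, while the right-hand side is known only up to an error $\delta$. Tikhonov regularization restores stability by solving a family of penalized problems. Iterative regularization runs one optimization algorithm on the noisy data and interrupts it at a suitable time \cite{EHN}. For a penalty that is neither smooth nor strongly convex, the primal-dual algorithm \cite{CP} can be used in this way \cite{MMRV1,MMRV2}. Its cost has two parts: passes over the $d$ equations, and evaluations of the proximity operator of $J$. The second part is often the larger one, for instance for the nuclear norm.

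Vega, Molinari, Rosasco and Villa \cite{VMRV} added to this algorithm an activation step that uses the equations again, for example by projecting onto them one after the other. Their main result \cite[Theorem 4.1]{VMRV} bounds the Lagrangian gap and the \emph{squared} residual after $N$ iterations by $O(N^{-1}+\delta+N\delta^2)$. The activations enter these bounds only as an additional error. The theorem therefore leaves open whether reusing data can reduce the cost of regularization, and by how much.

This paper answers both questions. Let $(x,u)$ be a saddle point, and let $R$ bound the distance from the initial point to $x$. Let $\rho$ bound $\|u\|$, let $\kappa\le\|A\|\rho$ bound $\|A^*u\|$, and let $a$ be the largest norm of a row of $A$. Our results are the following; see also Table~\ref{t:compare}.
\begin{itemize}
\item For the algorithm of \cite{VMRV}, left unchanged, the residual itself is $O(N^{-1}+\delta)$ for every $N$. The bound on the gap is also smaller (Theorem~\ref{th:PDA}).
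\item Our main result concerns a variant in which the serial projections also drive the dual variable. The condition on the step sizes then involves one row at a time, and the two costs separate: the gap is $O(R\kappa/N+Ra\rho/K+\rho\delta)$ (Theorem~\ref{th:main} and Corollary~\ref{c:rates}).
\item This rate is optimal, up to a universal constant, among zero-respecting methods. Those methods in the class that only multiply by $A$ and $A^*$ must pay $\|A\|$ in place of $a$ (Theorem~\ref{th:lower}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & Proximal evaluations & Passes & Residual\\ \hline
\cite{MMRV1,MMRV2,VMRV} & $\|A\|R/\delta$ & $\|A\|R/\delta$ & $(\|A\|R\delta)^{1/2}$\\ \hline
Theorem~\ref{th:PDA} & $\|A\|R/\delta$ & $\|A\|R/\delta$ & $\delta$\\ \hline
Corollary~\ref{c:stop} & $(\kappa/\rho)R/\delta$ & $aR/\delta$ & $\delta$\\ \hline
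\end{tabular}
\caption{Cost of reaching a gap of order $\rho\delta$ with tuned step sizes, up to universal constants and without the activation error. The ratio $\|A\|/a$ ranges from $1$ to $\sqrt d$, and $\|A\|\rho/\kappa$ can be arbitrarily large. For the last entry see Remark~\ref{r:outputs}.}
\label{t:compare}
\end{table}

\noindent\textbf{Related works.}
Activations were introduced for exact data in \cite{BDV}. The stability of the plain primal-dual method is studied in \cite{MMRV1,MMRV2}. It was recently extended to more general data fidelities and to Banach spaces in \cite{MBR}, where the step sizes for merely convex penalties are still limited by $\|A\|$. For exact data and no activations, the rate $O(1/N)$ for the residual is known \cite{Mal}. The stochastic mirror descent methods of \cite{JLZ,Jin} regularize using one equation at a time, but need a strongly or uniformly convex penalty.

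Our algorithm combines known ideas from optimization. Step sizes governed by single rows occur in the accelerated Kaczmarz method \cite{LW} and in the stochastic primal-dual method \cite{CERS,AFC}, which is the closest precedent. In its standard form the latter evaluates the proximity operator after each sampled block. One can lower this frequency by treating $J$ as a further dual block with its own sampling probability. The analyses in \cite{CERS,AFC} concern exact data and independent samples. Counting two kinds of operations separately, by means of a warm started inner loop, is the idea of sliding \cite{Lan,LOZ}. Our outer step is a Douglas--Rachford step \cite{LM}. What we add is a stability estimate for noisy data that is optimal in both costs, holds for every convex $J$, and covers the shuffled serial projections used in \cite{VMRV}.

Shuffled sweeps are studied in \cite{OZ,SLY}. It was recently shown that randomly permuted coordinate descent has the same worst-case complexity as independent sampling \cite{RPCD}. Lemma~\ref{l:sweep} is an estimate of this nature. We use it as a tool, claim no priority for it, and prove the form that we need. The proof uses the reversal symmetry from \cite{SLY} and a leave-one-out argument in the spirit of \cite{SKM,Evron}. Our lower bounds adapt the chain constructions of \cite{Nes,WS,OX} and the notion of a zero-respecting method from \cite{CDHS}.

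Section~\ref{s:notation} fixes the notation and Section~\ref{s:problem} describes the algorithms. The results are stated in Section~\ref{s:results}, and Section~\ref{s:impl} discusses their use. All proofs are collected in Section~\ref{s:proofs}.

\section{Notation and background}\label{s:notation}

We write $[d]=\{1,\dots,d\}$. For a symmetric positive definite matrix $\Sigma$ we set $\|y\|_\Sigma^2=\scal{y}{\Sigma y}$. The symbol $\preceq$ denotes the usual order on symmetric matrices. The rows of $A\in\RR^{d\times p}$ are $a_1,\dots,a_d\in\RR^p$.

Let $J\colon\RR^p\to\RR\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its proximity operator is $\prox^\Sigma_J=(\Id+\Sigma\partial J)^{-1}$. For $\xi\in\partial J(x)$, the Bregman divergence
\[
D_\xi(y,x)=J(y)-J(x)-\scal{\xi}{y-x}
\]
is nonnegative and convex in $y$. By the subgradient inequality,
\begin{equation}\label{e:breg}
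D_\xi(y,x)\le\scal{g-\xi}{y-x}\qquad\text{for every }g\in\partial J(y).
\end{equation}
The letter $C$ stands for a universal constant.

\section{Main problem and algorithm}\label{s:problem}

We consider the problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{x\in\RR^p}J(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
whose solution set $\mathcal S$ is assumed nonempty. Only a vector $b^\delta$ with $\|b^\delta-b\|\le\delta$ is available, and it need not lie in the range of $A$.

The Lagrangian is $\mathcal L(x,u)=J(x)+\scal{u}{Ax-b}$. Its set of saddle points $\mathcal Z$ consists of the pairs with $Ax=b$ and $-A^*u\in\partial J(x)$. For such a pair and every $(X,U)$,
\begin{equation}\label{e:gap}
\mathcal L(X,u)-\mathcal L(x,U)=D_{-A^*u}(X,x).
\end{equation}
We therefore state the bounds on the Lagrangian gap in terms of $D$.

\subsection{Primal-dual splittings with activations and recorded residuals}

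Fix positive definite diagonal matrices $\Sigma\in\RR^{p\times p}$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, and operators $T_k\colon\RR^p\to\RR^p$. The algorithm of \cite{VMRV} starts from $u^0$ and $p^0=\bar p^0=x^0$, and iterates
\begin{equation}\label{PDA}\tag{PDA}
\begin{aligned}
u^{k+1}&=u^k+\Gamma(A\bar p^k-b^\delta),& x^{k+1}&=\prox_J^\Sigma(p^k-\Sigma A^*u^{k+1}),\\
p^{k+1}&=T_{k+1}x^{k+1},& \bar p^{k+1}&=p^{k+1}+x^{k+1}-p^k .
\end{aligned}
\end{equation}
When $T_k$ is a serial projection, the residuals computed inside it are discarded. We propose to keep them.

\begin{definition}[Sweep]\label{d:sweep}
Fix $m\in[d]$. Given $y\in\RR^p$ and a permutation $\pi$ of $[d]$, set $q_0=y$. For $t=1,\dots,m$ and $j=\pi(t)$, set
\[
r_j=\scal{a_j}{q_{t-1}}-b_j^\delta,\qquad q_t=q_{t-1}-\gamma_jr_j\Sigma a_j .
\]
The other entries of $r\in\RR^d$ are zero. We write $\operatorname{Sweep}(y,\pi)=\big(q_m,\frac1m\sum_{t=0}^{m-1}q_t,r\big)$.
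\end{definition}

If $\gamma_j\|a_j\|_\Sigma^2=1$, each step is the projection onto one noisy equation in the norm $\|\cdot\|_{\Sigma^{-1}}$. Put $\lambda=d/m$, so that $\lambda$ sweeps amount to one pass over the data. The following algorithm performs $\ell$ sweeps for each proximal evaluation.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Primal-dual splitting with recorded residuals (PDR)}

\smallskip
\textbf{Input:} $x^0$, $u^0$, and integers $m$, $\ell$. Set $p^0=x^0$, $w^0=x^0+\ell\Sigma A^*u^0$, $\theta=1/(100\lambda)$.

\textbf{For} $n=0,\dots,N-1$:

\quad\textbf{For} $k=n\ell+1,\dots,(n+1)\ell$:
\[
\begin{aligned}
y^k&=\tfrac{\ell}{\ell+1}\big(p^{k-1}-\Sigma A^*u^{k-1}\big)+\tfrac1{\ell+1}w^n,\\
(q^k,\bar q^k,r^k)&=\operatorname{Sweep}(y^k,\pi_k),\\
p^k&=T_k\big(\tfrac12(y^k+q^k)\big),\\
u^k&=u^{k-1}+\theta\,\Gamma r^k.
\end{aligned}
\]
\quad\textbf{End.} Let $Y^{n+1}$ be the mean of these $\ell$ vectors $y^k$, and set
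\[
x^{n+1}=\prox_J^{\ell\Sigma}(2Y^{n+1}-w^n),\qquad w^{n+1}=w^n+x^{n+1}-Y^{n+1}.
\]
\textbf{End}
\end{minipage}}
\end{center}

In total, PDR uses $N$ proximal evaluations and $L=N\ell$ sweeps, that is, $K=L/\lambda$ passes. The further activations $T_k$ are optional.

\begin{assumption}\label{as}
We shall refer to the following conditions.
\begin{enumerate}
\item[(A1)] $\|\Gamma^{1/2}A\Sigma^{1/2}\|\le1$.
\item[(A1$'$)] $\gamma_j\|a_j\|_\Sigma^2\le1$ for every $j\in[d]$.
\item[(A2)] There is $e\ge0$ such that $\|T_ky-x\|^2_{\Sigma^{-1}}\le\|y-x\|^2_{\Sigma^{-1}}+e\delta^2$ for all $k$, $y\in\RR^p$ and $x\in\mathcal S$.
\item[(A3)] The permutations $\pi_k$ are independent and uniformly distributed, and $\ell^2\ge\lambda$.
\end{enumerate}
\end{assumption}

\begin{remark}[On the assumptions]
In \cite{VMRV}, (A2) is assumed together with the strict form of (A1). Condition (A1$'$) only bounds the rows of $\Gamma^{1/2}A\Sigma^{1/2}$, so it follows from (A1). It allows $\|\Gamma^{1/2}A\Sigma^{1/2}\|^2$ to be as large as $d$. For full sweeps, the requirement $\ell^2\ge\lambda$ always holds.
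\end{remark}

\section{Main results}\label{s:results}

For both algorithms let $X^N=\frac1N\sum_{n=1}^Nx^n$. For PDR let also $Q^N=\frac1L\sum_{k=1}^L\bar q^k$. We set $\delta_\Gamma=\|\Gamma\|^{1/2}\delta$. The first result concerns the existing algorithm.

\begin{theorem}\label{th:PDA}
Consider \eqref{PDA} under (A1) and (A2). Let $(x,u)\in\mathcal Z$ and $V=\frac12\|x^0-x\|^2_{\Sigma^{-1}}+\frac12\|u^0-u\|^2_{\Gamma^{-1}}$. Then, for every $N\ge1$,
\begin{align}
D_{-A^*u}(X^N,x)&\le\frac VN+\frac{N\delta_\Gamma^2}{2}+\delta_\Gamma\big(2V+Ne\delta^2\big)^{1/2}+\frac{e\delta^2}2,\label{e:PDAgap}\\
\|AX^N-b\|_\Gamma&\le\frac2N\big(2V+Ne\delta^2\big)^{1/2}+2\delta_\Gamma.\label{e:PDAres}
\end{align}
\end{theorem}

The proof is in Section~\ref{p:PDA}. With $\alpha=1-\|\Gamma^{1/2}A\Sigma^{1/2}\|^2>0$, the bound on the gap in \cite[Theorem 4.1]{VMRV} is
\[
\frac VN+\frac{2N\delta_\Gamma^2}{\alpha}+\delta_\Gamma\Big(\frac{2V}\alpha\Big)^{1/2}+\delta_\Gamma\Big(\frac{Ne\delta^2}{\alpha}\Big)^{1/2}+\frac{e\delta^2}2 .
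\]
The right-hand side of \eqref{e:PDAgap} is never larger, and it does not depend on $\alpha$. For the squared residual, \eqref{e:PDAres} replaces $O(N^{-1}+\delta+N\delta^2)$ by $O(N^{-2}+\delta^2)$.

Theorem~\ref{th:PDA} still depends on $\|A\|$ through (A1). Our main theorem removes this dependence. It also allows an inexact multiplier $u$.

\begin{theorem}\label{th:main}
Consider PDR under (A1$'$), (A2) and (A3). Let $x\in\mathcal S$, $\xi\in\partial J(x)$, $u\in\RR^d$ and $N\ge1$. Define
\begin{align*}
W&=3\|x^0-x\|^2_{\Sigma^{-1}}+2\ell^2\|\xi+A^*u^0\|_\Sigma^2+1300\big(\lambda^2\|u^0-u\|^2_{\Gamma^{-1}}+\lambda\|A^*(u^0-u)\|^2_\Sigma\big),\\
\Lambda&=\big(W+K\delta_\Gamma^2+Le\delta^2\big)^{1/2}+K\delta_\Gamma+L\|\xi+A^*u\|_\Sigma .
\end{align*}
Then
\begin{equation}\label{e:maingap}
\EE\,D_\xi(X^N,x)\le\frac{\Lambda^2}{2L},
\end{equation}
and
\begin{equation}\label{e:mainres}
\big(\EE\|AQ^N-b\|_\Gamma^2\big)^{1/2}\le\frac{300\,\Lambda}{K},\qquad
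\big(\EE\|X^N-Q^N\|^2_{\Sigma^{-1}}\big)^{1/2}\le\frac{300\,\Lambda}{N}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{p:main}. If $(x,u)\in\mathcal Z$ and $\xi=-A^*u$, the last term of $\Lambda$ vanishes and \eqref{e:maingap} bounds the Lagrangian gap. If moreover $m=d$, $\ell=1$ and (A1) holds, then $W\le CV$, and \eqref{e:maingap} gives \eqref{e:PDAgap} in expectation, up to a universal constant. The gain comes from the larger steps allowed by (A1$'$) and from the freedom in $\ell$.

To make it explicit, let $a,R,\kappa,\rho>0$ satisfy
\begin{equation}\label{e:class}
\begin{gathered}
\max_j\|a_j\|\le a,\qquad \|x^0-x\|\le R,\qquad \max\{\|\xi\|,\|A^*u\|\}\le\kappa,\\
\|u\|\le\rho,\qquad\|\xi+A^*u\|\le\rho\delta/R .
\end{gathered}
\end{equation}
The last condition is automatic for a saddle point. In general it is an approximate source condition in the sense of \cite{Hof}. Given $s\ge a$, we choose
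\begin{equation}\label{e:steps}
u^0=0,\quad T_k=\Id,\quad \Sigma=\tau\Id,\quad\Gamma=\frac{\Id}{\tau s^2},\quad\text{where}\quad\tau=\frac{R}{18(\ell\kappa+\lambda s\rho)}.
\end{equation}

\begin{corollary}[Rates]\label{c:rates}
Assume (A3), \eqref{e:class}, \eqref{e:steps} and $K\ge1$. Let $\chi=\max\{1,K\delta/(sR)\}$. Then
\[
\EE\,D_\xi(X^N,x)\le C\chi^2\Big(\frac{R\kappa}N+\frac{Rs\rho}K\Big),
\]
\[
\big(\EE\|AQ^N-b\|^2\big)^{1/2}\le C\chi\frac{sR}K,\qquad\big(\EE\|X^N-Q^N\|^2\big)^{1/2}\le C\chi\frac RN .
\]
In particular, $s=a+K\delta/R$ gives
\begin{equation}\label{e:three}
\EE\,D_\xi(X^N,x)\le C\Big(\frac{R\kappa}N+\frac{Ra\rho}K+\rho\delta\Big).
\end{equation}
\end{corollary}

For given $a,R,\kappa,\rho$, one can also fix the parameters independently of $\delta$, so that the stopping time alone regularizes.

\begin{corollary}[Early stopping]\label{c:stop}
Assume \eqref{e:class}. Choose $s\ge a$ and $m$ such that $\kappa\le\sqrt\lambda\,s\rho$. Run PDR with independent uniform permutations, $\ell=\lceil\lambda s\rho/\kappa\rceil$ and \eqref{e:steps}. Let $0<\delta\le R\min\{s,\kappa/\rho\}$ and stop at $N=\lceil R\kappa/(\rho\delta)\rceil$. Then $K\le4sR/\delta$, and
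\[
\EE\,D_\xi(X^N,x)\le C\rho\delta,\quad\big(\EE\|AQ^N-b\|^2\big)^{1/2}\le C\delta,\quad\big(\EE\|X^N-Q^N\|^2\big)^{1/2}\le C\frac{\rho\delta}\kappa .
\]
\end{corollary}

For a saddle point we may assume $\kappa\le\|A\|\rho\le\sqrt d\,a\rho$. Then $s=a$ is always admissible with $m=1$. Full sweeps are admissible with $s=\max\{a,\kappa/\rho\}$.

\begin{remark}[The two outputs]\label{r:outputs}
Suppose that $J$ is $\kappa$-Lipschitz, as is the case for a norm or seminorm and a suitable $\kappa$. Then $D_\xi(\cdot,x)$ is $2\kappa$-Lipschitz, so the single point $Q^N$ has gap $C\rho\delta$ and residual $C\delta$. For a general $J$, the point $Q^N$ may lie outside the domain, and one uses $X^N$. Its residual is at most $C(1+\|A\|\rho/\kappa)\delta$ in root mean square. This is still linear in $\delta$, but the constant is not universal.
\end{remark}

We now turn to optimality. The next definition describes methods that start at the origin and can move in a new coordinate only after an equation or a proximal step has led them to it.

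\begin{definition}\label{d:zero}
A \emph{zero-respecting method} maintains a set $I\subseteq[p]$, initially empty. Row $j$ is \emph{active} if $b^\delta_j\ne0$ or if the support of $a_j$ meets $I$. The method has two operations.
\begin{enumerate}
\item \emph{Visit a row $j$.} If the row is active, the method receives $(a_j,b_j^\delta)$ and the support of $a_j$ is added to $I$. Otherwise it learns only that the row is inactive.
\item \emph{Evaluate $\prox_J^\Sigma(y)$}, for any positive definite diagonal $\Sigma$ and any $y$ supported in $I$. The support of the result is added to $I$.
\end{enumerate}
The operations may be chosen adaptively and at random, and the output must be supported in $I$. The method is \emph{synchronous} if its visits are grouped into uninterrupted passes over all rows, and $I$ is not updated until a pass ends.
\end{definition}

An inactive row has zero residual at every vector supported in $I$. Hence PDR with $T_k=\Id$, and \eqref{PDA} with any of the four activations proposed in \cite{VMRV}, are zero-respecting when started at zero. So is the stochastic primal-dual method. The plain primal-dual method, \eqref{PDA} with Landweber or parallel activations, and forward-backward solvers for Tikhonov regularization are synchronous.

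Let $\mathcal C$ be the class of problems, in any dimensions and with noise at most $\delta$, together with a saddle point $(x,u)$ satisfying \eqref{e:class} for $x^0=0$ and $\xi=-A^*u$. A method may know the dimensions and the parameters of the class.

\begin{theorem}\label{th:lower}
Let $N,K\ge1$ be integers and $\Delta=\min\{R\kappa,\ R\kappa/N+Ra\rho/K+\rho\delta\}$.
\begin{enumerate}
\item[(i)] Every zero-respecting method with at most $N$ proximal evaluations and $Kd$ visits has expected gap at least $\Delta/2200$ on some problem in $\mathcal C$.
\item[(ii)] With at most $N$ proximal evaluations and $2Kd$ visits, an expected gap of at most $C\Delta$ is attained on all of $\mathcal C$. It is attained by PDR if $\Delta<R\kappa$, and by a single proximal step otherwise.
\item[(iii)] Let $M\ge1$ be an integer and $\bar a=\sqrt{2M}\,a$. There is a problem in $\mathcal C$ with $\|A\|\le\bar a$ on which every synchronous method with $K$ passes has gap at least $\frac1{16}\min\{R\kappa,R\bar a\rho/K\}$, whatever its number of proximal evaluations.
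\end{enumerate}
\end{theorem}

The proof is in Section~\ref{p:lower}. Letting $M\to\infty$ in (iii) shows that synchronous methods have no convergence rate that is uniform over $\mathcal C$. In this model, using the equations serially is necessary for \eqref{e:three}.

\section{Implementation details}\label{s:impl}

By Definition~\ref{d:sweep}, $\Sigma A^*u^k=\Sigma A^*u^{k-1}+\theta(y^k-q^k)$. Thus PDR with $u^0=0$ needs no product with $A$ or $A^*$ besides the sweeps, and no estimate of $\|A\|$. The sweeps in one pass cost about as much as one product with $A$ and one with $A^*$. Each sweep is accompanied by $O(p)$ further operations, so long sweeps are preferable when the rows are sparse. Theorem~\ref{th:main} holds for every $\tau>0$. The numbers $R,\kappa,\rho$ serve only to balance its terms.

\begin{example}[Integral equations]
Let $A$ sample an integral operator with a bounded kernel at $d$ points, with weights $d^{-1/2}$. Then $\|A\|$ is of order one, while $a=O(d^{-1/2})$. For $\delta\le aR$, Corollary~\ref{c:stop} needs $O(R/(\sqrt d\,\delta))$ passes instead of $O(R/\delta)$.
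\end{example}

\begin{example}[H\"older source conditions]\label{ex:holder}
Let $\xi=(A^*A)^{\nu/2}\omega\in\partial J(x)$, with $0<\nu\le1$ and $\omega\neq0$. Take $a=\max_j\|a_j\|$, and let $t=\delta/R\in(0,a]$. Write the singular value decomposition as $A=\sum_i\varsigma_i\phi_i\psi_i^*$, and set
\[
u=-\sum_{\varsigma_i\ge t}\varsigma_i^{\nu-1}\scal{\omega}{\psi_i}\phi_i .
\]
Then $\|u\|\le t^{\nu-1}\|\omega\|$, $\|\xi+A^*u\|\le t^\nu\|\omega\|$ and $\|A^*u\|\le\|\xi\|$. So \eqref{e:class} holds with $\rho=t^{\nu-1}\|\omega\|$ and $\kappa=\|A\|^\nu\|\omega\|$, and $t\le\kappa/\rho\le\|A\|$. Corollary~\ref{c:stop} with $s=a$ and $m=1$ gives
\[
\EE\,D_\xi(X^N,x)\le C\|\omega\|R^{1-\nu}\delta^\nu\qquad\text{for}\qquad N=\big\lceil(\|A\|R/\delta)^\nu\big\rceil,\quad K\le4aR/\delta .
\]
For the same accuracy, the plain primal-dual method needs of order $\|A\|R/\delta$ proximal evaluations in the worst case; see Remark~\ref{r:holder}.
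\end{example}

\begin{example}[Sparse recovery]
Let $J=\|\cdot\|_1$ and $(x,u)\in\mathcal Z$. As in \cite{GHS}, suppose that the columns of $A$ indexed by $S=\{i:|(A^*u)_i|=1\}$ are independent. The vector $x$ is supported in $S$, and
\[
D_{-A^*u}(y,x)\ge\sum_{i\notin S}\big(1-|(A^*u)_i|\big)|y_i| .
\]
Hence $\|y-x\|$ is bounded by a multiple of $D_{-A^*u}(y,x)+\|Ay-b\|$. Theorem~\ref{th:PDA} then gives $\|X^N-x\|=O(\delta)$ for \eqref{PDA} with $N$ of order $1/\delta$. The bounds of \cite{VMRV} give $O(\sqrt\delta)$.
\end{example}

\section{Conclusion and future work}

Reusing the equations serially, and recording their residuals, lowers both costs of iterative regularization to the optimal order among zero-respecting methods. Our results are theoretical. The constants, including the factor $1/100$ in $\theta$, are large and have not been optimized, and we have not tested PDR numerically. It would be useful to have a stopping rule and step sizes that adapt to unknown $R$, $\kappa$ and $\rho$, as well as bounds with high probability.

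\section{Proofs}\label{s:proofs}

\subsection{Normalization and a recursion}

Multiply the primal variables by $\Sigma^{-1/2}$ and the dual variables by $\Gamma^{-1/2}$. Multiply $b$, $b^\delta$ and the residuals $r$ by $\Gamma^{1/2}$. Replace $A$, $J$, $\xi$ by $\Gamma^{1/2}A\Sigma^{1/2}$, $J\circ\Sigma^{1/2}$, $\Sigma^{1/2}\xi$, and $T_k$ by $\Sigma^{-1/2}T_k\Sigma^{1/2}$. Both algorithms become the same algorithms with $\Sigma=\Id$ and $\Gamma=\Id$. The divergence $D$ is unchanged, and the weighted norms in Theorems~\ref{th:PDA} and~\ref{th:main} become Euclidean.

We use these coordinates until the end of Section~\ref{p:main}. In them, (A1) reads $\|A\|\le1$, (A1$'$) reads $\|a_j\|\le1$, and the noise $\eta=b^\delta-b$ satisfies $\|\eta\|\le\delta_\Gamma$. The numbers $\delta_\Gamma$ and $e\delta^2$ keep their original values.

\begin{lemma}\label{l:rec}
Let $\Phi_k,\varepsilon,c\ge0$ satisfy $\Phi_k\le(\sqrt{\Phi_{k-1}}+\varepsilon)^2+c$ for $k\ge1$. Then $\sqrt{\Phi_k}\le\sqrt{\Phi_0+kc}+k\varepsilon$.
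\end{lemma}

\begin{proof}
Let $s_k=\sqrt{\Phi_0+kc}$. By induction, $\Phi_k\le(s_{k-1}+k\varepsilon)^2+c\le(s_k+k\varepsilon)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:PDA}}\label{p:PDA}

Let $\hat u^k=u^0+\sum_{i=1}^k(Ax^i-b^\delta)$. The definition of $\bar p^k$ gives, by induction,
\[
u^{k+1}=\hat u^k+Ap^k-b^\delta\qquad(k\ge0).
\]
Write $D_k=D_{-A^*u}(x^k,x)$. Fix $k$, and put $v=Ax^{k+1}-b^\delta$ and $v'=Ap^k-b^\delta$. Since $p^k-x^{k+1}-A^*u^{k+1}\in\partial J(x^{k+1})$ and $A(x^{k+1}-x)=v+\eta$, inequality \eqref{e:breg} gives
\[
2D_{k+1}\le\|p^k-x\|^2-\|x^{k+1}-x\|^2-\|x^{k+1}-p^k\|^2-2\scal{\hat u^k-u+v'}{v+\eta}.
\]
By (A1), $\|x^{k+1}-p^k\|\ge\|v-v'\|$. Since $\hat u^{k+1}=\hat u^k+v$, we have the identity
\begin{multline*}
-\|v-v'\|^2-2\scal{\hat u^k-u+v'}{v+\eta}\\
=\|\hat u^k-u\|^2-\|\hat u^{k+1}-u\|^2-2\scal{\hat u^k-u}{\eta}+\|\eta\|^2-\|v'+\eta\|^2 .
\end{multline*}
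Set $\Phi_k=\|p^k-x\|^2+\|\hat u^k-u\|^2+2\sum_{i=1}^kD_i$. The last two displays and (A2) yield
\[
\Phi_{k+1}\le(\sqrt{\Phi_k}+\delta_\Gamma)^2+e\delta^2 .
\]
As $\Phi_0=2V$, Lemma~\ref{l:rec} gives $\sqrt{\Phi_N}\le(2V+Ne\delta^2)^{1/2}+N\delta_\Gamma$. By convexity, $D_{-A^*u}(X^N,x)\le\Phi_N/(2N)$, which proves \eqref{e:PDAgap}. Finally,
\[
N\|AX^N-b\|=\|\hat u^N-u^0+N\eta\|\le\sqrt{\Phi_N}+\sqrt{2V}+N\delta_\Gamma,
\]
which proves \eqref{e:PDAres}.\qed

\subsection{The mean of a shuffled sweep}

Consider a sweep from $y$. Put $v=Ay-b^\delta$ and $h_t=y-q_t$. Then $h_0=0$ and, for $j=\pi(t)$,
\begin{equation}\label{e:h}
r_j=v_j-\scal{a_j}{h_{t-1}},\qquad h_t=h_{t-1}+r_ja_j .
\end{equation}
These formulas make sense for every $v\in\RR^d$ and are linear in $v$. With $\bar h=\frac1m\sum_{t=0}^{m-1}h_t$, define the linear maps
\[
Gv=\EE\,r,\qquad F_\pi v=\big(\bar h,\ \lambda^{-1/2}(v-A\bar h)\big),\qquad P=(\lambda\Id+AA^*)^{-1}.
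\]

\begin{lemma}\label{l:sweep}
Let $\|a_j\|\le1$ for all $j$, and let $\pi$ be uniformly distributed. For every $v\in\RR^d$:
\begin{enumerate}
\item[(i)] $\|r\|^2+\|A^*r\|^2\le2\scal vr$;
\item[(ii)] $G$ is symmetric and $\frac1{13}P\preceq G\preceq2P$;
\item[(iii)] $\EE\|r\|^2_{G^{-1}}\le26\lambda\|v\|_G^2$ and $\EE\|F_\pi v\|^2\le58\|v\|_G^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: upper bounds and symmetry.} For $j=\pi(t)$, \eqref{e:h} gives
\[
\|h_t\|^2-\|h_{t-1}\|^2=2r_j(v_j-r_j)+r_j^2\|a_j\|^2\le2r_jv_j-r_j^2 .
\]
Let $r^{(t)}$ be $r$ with the entries outside $\{\pi(1),\dots,\pi(t)\}$ set to zero, so that $h_t=A^*r^{(t)}$. Summation gives
\[
\|r^{(t)}\|^2+\|h_t\|^2\le2\scal v{r^{(t)}} .
\]
The case $t=m$ is (i).

Each entry of $r^{(t)}$ is nonzero with probability at most $1/\lambda$. By Cauchy--Schwarz, $\lambda\|\EE r^{(t)}\|^2\le\EE\|r^{(t)}\|^2$. Therefore
\[
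\|\EE r^{(t)}\|^2_{P^{-1}}\le\EE\big(\|r^{(t)}\|^2+\|h_t\|^2\big)\le2\scal v{\EE r^{(t)}}\le2\|v\|_P\|\EE r^{(t)}\|_{P^{-1}} .
\]
It follows that $\|\EE r^{(t)}\|_{P^{-1}}\le2\|v\|_P$, and then
\begin{equation}\label{e:upper}
\EE\|h_t\|^2\le4\|v\|_P^2,\qquad\scal v{Gv}\le2\|v\|_P^2 .
\end{equation}
On the visited coordinates, $r=(\Id+B_\pi)^{-1}v$. Here $(B_\pi)_{ij}=\scal{a_i}{a_j}$ if $j$ is visited before $i$, and $(B_\pi)_{ij}=0$ otherwise. Reversing the first $m$ entries of $\pi$ transposes $B_\pi$ and preserves the law of $\pi$. Hence $G$ is symmetric.

\emph{Step 2: leaving one row out.} Put $f_t=v-Ah_t$ and $\sigma_t=\EE\,r_{\pi(t)}^2$, with $\sigma_0=0$. Let $\mathcal E=\EE\|r\|^2=\sum_{t=1}^m\sigma_t$. Fix $t<m$. We estimate the entry of $f_t$ with index $\pi(i)$.

If $i>t$, exchanging positions $i$ and $t+1$ shows that $\EE(f_t)_{\pi(i)}^2=\sigma_{t+1}$.

If $i\le t$, let $\pi'$ be obtained from $\pi$ by moving $\pi(i)$ to position $t$ and keeping the order of the other entries. Then $\pi'$ is uniform too. Denote its quantities by primes. The maps $h\mapsto h+(v_j-\scal{a_j}h)a_j$ are nonexpansive. The vectors $h_t$ and $h'_{t-1}$ are the images of $h_i$ and $h_{i-1}$ under the same $t-i$ such maps, so $\|h_t-h'_{t-1}\|\le|r_{\pi(i)}|$. Consequently
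\[
|(f_t)_{\pi(i)}|\le|r'_{\pi'(t)}|+|r_{\pi(i)}|,\qquad\text{and so}\qquad\EE(f_t)^2_{\pi(i)}\le2\sigma_t+2\sigma_i .
\]
Thus $\EE\|f_t\|^2\le(d-t)\sigma_{t+1}+2t\sigma_t+2\sum_{i\le t}\sigma_i$. In the sum over $t<m$, the coefficient of $\sigma_i$ is at most $d+2i+2(m-i)\le3d$. Hence
\begin{equation}\label{e:loo}
\sum_{t=0}^{m-1}\EE\|f_t\|^2\le3d\,\mathcal E .
\end{equation}

\emph{Step 3: the lower bound.} Let $\bar f_t=\EE f_t$ and $z_t=\EE(r^{(t+1)}-r^{(t)})$. Then $\bar f_0=v$ and $\bar f_{t+1}=\bar f_t-AA^*z_t$. Each entry of $r^{(t+1)}-r^{(t)}$ is nonzero with probability at most $1/d$, so $\|z_t\|^2\le\sigma_{t+1}/d$. Since $\|PAA^*\|\le1$,
\[
\|\bar f_t\|_P^2-\|\bar f_{t+1}\|_P^2\le2\scal{\bar f_t}{PAA^*z_t}\le2\|\bar f_t\|\|z_t\| .
\]
We sum these inequalities and use Cauchy--Schwarz, \eqref{e:loo} and $P\preceq\lambda^{-1}\Id$. For every $t<m$ this gives
\[
\|v\|_P^2\le\lambda^{-1}\|\bar f_t\|^2+2\sqrt3\,\mathcal E .
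\]
Now average over $t$, and use \eqref{e:loo}, $\lambda m=d$ and (i):
\[
\|v\|_P^2\le(3+2\sqrt3)\,\mathcal E\le13\scal v{Gv}.
\]
Together with \eqref{e:upper}, this proves (ii).

\emph{Step 4: second moments.} By (ii) and (i),
\[
\EE\|r\|^2_{G^{-1}}\le13\,\EE\big(\lambda\|r\|^2+\|A^*r\|^2\big)\le26\lambda\|v\|_G^2 .
\]
By convexity, \eqref{e:upper} and \eqref{e:loo}, $\EE\|F_\pi v\|^2\le4\|v\|_P^2+3\mathcal E\le(52+6)\|v\|_G^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{p:main}

The dual error will be measured in the norm given by $H=(\theta G)^{-1}$, in which the expected dual step cancels the coupling with the primal variable. Set
\[
\zeta=\xi+A^*u,\qquad v^k=Ay^k-b^\delta,\qquad\tilde w^n=w^n-x+\ell\xi .
\]
For $n\ell<k\le(n+1)\ell$, let $g^k=(y^k-w^n)/\ell$. The definition of $y^k$ is equivalent to
\begin{equation}\label{e:y}
p^{k-1}-y^k=A^*u^{k-1}+g^k=A^*(u^{k-1}-u)+(g^k-\xi)+\zeta .
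\end{equation}
Let $\EE_k$ be the expectation conditional on $\pi_1,\dots,\pi_{k-1}$. These permutations determine $u^{k-1}$, $y^k$, $v^k$ and $g^k$. All random variables take finitely many values.

\emph{Step 1: the proximal step.} Define
\[
\Theta_k=\|\tilde w^0\|^2+2\sum_{i=1}^k\scal{y^i-x}{g^i-\xi}.
\]
We claim that, for all $n$ and $k$,
\begin{equation}\label{e:Theta}
\Theta_{n\ell}\ge\|\tilde w^n\|^2+2\ell\sum_{i=1}^nD_\xi(x^i,x),\qquad\Theta_k\ge0 .
\end{equation}
For $n\ell<k\le(n+1)\ell$ we have
\begin{equation}\label{e:incr}
\Theta_k-\Theta_{k-1}=\frac2\ell\scal{y^k-x}{y^k-x-\tilde w^n}.
\end{equation}
Put $\alpha=Y^{n+1}-x$ and $\beta=x^{n+1}-x$. The right-hand side of \eqref{e:incr} is convex in $y^k$, so
\[
\Theta_{(n+1)\ell}-\Theta_{n\ell}\ge2\scal\alpha{\alpha-\tilde w^n}.
\]
Since $2Y^{n+1}-w^n-x^{n+1}\in\ell\,\partial J(x^{n+1})$, \eqref{e:breg} gives $\ell D_\xi(x^{n+1},x)\le\scal{2\alpha-\tilde w^n-\beta}{\beta}$. Using $\tilde w^{n+1}=\tilde w^n+\beta-\alpha$, we obtain
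\[
2\ell D_\xi(x^{n+1},x)+\|\tilde w^{n+1}\|^2-\|\tilde w^n\|^2\le2\scal\alpha{\alpha-\tilde w^n}-\|\beta-\alpha\|^2 .
\]
The first inequality in \eqref{e:Theta} follows by induction. Each increment \eqref{e:incr} is at least $-\|\tilde w^n\|^2/(2\ell)$, and $\Theta_{n\ell}\ge\|\tilde w^n\|^2$. This gives the second inequality.

\emph{Step 2: one inner iteration.} We expand $\|p^{k-1}-x\|^2$ around $y^k$ using \eqref{e:y}. Note that $A(y^k-x)=v^k+\eta$, and that
\[
2\scal{y^k-x}\zeta+\|p^{k-1}-y^k\|^2\ge2\scal{p^{k-1}-x}\zeta-\|\zeta\|^2 .
\]
This yields
\begin{multline}\label{e:one}
\|y^k-x\|^2+\Theta_k-\Theta_{k-1}\\
\le\|p^{k-1}-x\|^2-2\scal{u^{k-1}-u}{v^k+\eta}-2\scal{p^{k-1}-x}\zeta+\|\zeta\|^2 .
\end{multline}
Next, $q^k=y^k-A^*r^k$, so (A2) gives
\[
\|p^k-x\|^2\le\|y^k-x\|^2-\scal{v^k+\eta}{r^k}+\tfrac14\|A^*r^k\|^2+e\delta^2 .
\]
We have $-\scal\eta{r^k}\le\frac14\|r^k\|^2+\sum_{t\le m}\eta_{\pi_k(t)}^2$, and the last sum has mean $\|\eta\|^2/\lambda$. By Lemma~\ref{l:sweep}(i),
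\begin{equation}\label{e:two}
\EE_k\|p^k-x\|^2\le\|y^k-x\|^2-\tfrac12\|v^k\|_G^2+\delta_\Gamma^2/\lambda+e\delta^2 .
\end{equation}
Finally, $u^k=u^{k-1}+\theta r^k$ and $\EE_kr^k=Gv^k$. By Lemma~\ref{l:sweep}(iii) and $\theta\lambda=1/100$,
\begin{equation}\label{e:dual}
\EE_k\|u^k-u\|_H^2\le\|u^{k-1}-u\|_H^2+2\scal{u^{k-1}-u}{v^k}+0.26\,\|v^k\|_G^2 .
\end{equation}

\emph{Step 3: the gap.} Let
\[
\Phi_k=\EE\Big[\|p^k-x\|^2+\|u^k-u\|_H^2+\Theta_k+\frac15\sum_{i=1}^k\|v^i\|_G^2\Big].
\]
All four terms are nonnegative. When we add \eqref{e:one}, \eqref{e:two} and \eqref{e:dual}, the terms $\scal{u^{k-1}-u}{v^k}$ cancel. By Lemma~\ref{l:sweep}(ii),
\[
\|\eta\|^2_{H^{-1}}=\theta\|\eta\|_G^2\le\frac{2\theta}\lambda\|\eta\|^2\le\frac{\delta_\Gamma^2}{\lambda^2}.
\]
Cauchy--Schwarz therefore gives
\[
\Phi_k\le\big(\sqrt{\Phi_{k-1}}+\|\zeta\|+\delta_\Gamma/\lambda\big)^2+\delta_\Gamma^2/\lambda+e\delta^2 .
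\]
We have $H\preceq1300\lambda(\lambda\Id+AA^*)$ and $\tilde w^0=x^0-x+\ell(\xi+A^*u^0)$, so $\Phi_0\le W$. Since $L/\lambda=K$, Lemma~\ref{l:rec} gives
\begin{equation}\label{e:energy}
\Phi_L\le\Lambda^2 .
\end{equation}
By \eqref{e:Theta} and convexity, $2L\,\EE D_\xi(X^N,x)\le\Phi_L$. This proves \eqref{e:maingap}.

\emph{Step 4: the residual.} All sums in this step run over $k=1,\dots,L$. From $\theta\sum r^k=u^L-u^0$, \eqref{e:energy} and $\Phi_0\le\Lambda^2$, we get
\[
\Big(\EE\Big\|\sum r^k\Big\|^2_{G^{-1}}\Big)^{1/2}=\theta^{-1/2}\big(\EE\|u^L-u^0\|_H^2\big)^{1/2}\le20\sqrt\lambda\,\Lambda .
\]
The vectors $r^k-Gv^k$ are martingale differences, and $\sum\EE\|v^k\|_G^2\le5\Lambda^2$ by \eqref{e:energy}. Lemma~\ref{l:sweep}(iii) thus gives $\EE\|\sum(r^k-Gv^k)\|^2_{G^{-1}}\le130\lambda\Lambda^2$. By the triangle inequality,
\[
\Big(\EE\Big\|\sum v^k\Big\|_G^2\Big)^{1/2}\le32\sqrt\lambda\,\Lambda .
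\]
Let $\bar F=\EE F_\pi$. By Jensen's inequality, $\|\bar Fv\|^2\le58\|v\|_G^2$. In the decomposition
\[
\sum F_{\pi_k}v^k=\bar F\sum v^k+\sum(F_{\pi_k}-\bar F)v^k,
\]
the last sum again consists of martingale differences. Hence
\begin{equation}\label{e:F}
\Big(\EE\Big\|\sum F_{\pi_k}v^k\Big\|^2\Big)^{1/2}\le\sqrt{58}\,\big(32\sqrt\lambda+\sqrt5\big)\Lambda\le261\sqrt\lambda\,\Lambda .
\end{equation}
With $\bar Y=\frac1L\sum y^k$, the definition of $F_\pi$ gives
\[
\frac1L\sum F_{\pi_k}v^k=\big(\bar Y-Q^N,\ \lambda^{-1/2}(AQ^N-b^\delta)\big).
\]
By \eqref{e:F}, the root mean square of $AQ^N-b^\delta$ is at most $261\Lambda/K$. Since $\|\eta\|\le\Lambda/K$, the first bound in \eqref{e:mainres} follows.

Since $\sqrt\lambda\le\ell$, the root mean square of $\bar Y-Q^N$ is at most $261\Lambda/N$. Moreover, $X^N-\bar Y=(\tilde w^N-\tilde w^0)/N$ has root mean square at most $2\Lambda/N$, by \eqref{e:Theta} and \eqref{e:energy}. This proves the second bound.\qed

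\subsection{Proof of Corollaries \ref{c:rates} and \ref{c:stop}}

We return to the original coordinates. Condition (A1$'$) holds because $s\ge a$, and (A2) holds with $e=0$. Put $\Omega=\ell\kappa+\lambda s\rho$. Using \eqref{e:class}, $\lambda\le\ell^2$ and $K\ge1$, we find
\[
W\le\frac{3R^2}\tau+1302\,\tau\Omega^2,\qquad K\delta_\Gamma^2\le K^2\delta_\Gamma^2\le\frac{\chi^2R^2}\tau,\qquad L\|\xi+A^*u\|_\Sigma\le\chi\sqrt\tau\,\Omega .
\]
Here $R^2/\tau=18R\Omega$ and $\tau\Omega^2=R\Omega/18$. Hence $\Lambda\le16.5\,\chi\sqrt{R\Omega}$ and $\sqrt\tau\Lambda\le4\chi R$. Since $\Omega/L=\kappa/N+s\rho/K$, Theorem~\ref{th:main} gives the three bounds of Corollary~\ref{c:rates}, with constants $140$, $1200$ and $1200$. If $s=a+K\delta/R$, then $\chi=1$ and \eqref{e:three} follows.

In Corollary~\ref{c:stop} we have $\lambda s\rho/\kappa\ge\sqrt\lambda\ge1$ and $R\kappa/(\rho\delta)\ge1$. So (A3) holds, and rounding increases $\ell$ and $N$ by a factor of at most two each. Therefore
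\[
1\le sR/\delta\le K\le4sR/\delta,\qquad\chi\le4,\qquad R\kappa/N\le\rho\delta .
\]
The claim follows from Corollary~\ref{c:rates}.\qed

\subsection{Proof of Theorem \ref{th:lower}}\label{p:lower}

\emph{A family of problems.} Let $p=n$ be even and $\mu>0$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis and $\mathbf e_0=0$. Define
\[
c_i=\mathbf e_i-\mathbf e_{i-1},\qquad x=Rn^{-1/2}(1,\dots,1),\qquad\beta_i=\mu Rn^{-1/2}(n-i+1).
\]
Then $\sum_i\beta_ic_i=\mu x$ and $\|\beta\|\le\mu Rn$.

Fix a set $E\subseteq[n]$ containing $1$, and an integer $M\ge1$. Let $A$ have $M$ copies of the row $ac_i/\sqrt2$ for each $i\in E$, and let $b^\delta=b=Ax$. Only the copies of the first row have a nonzero right-hand side. Let $J=\frac\mu2\|\cdot\|^2$ on the subspace
\[
\mathcal V=\{y:\scal{c_i}y=0\text{ for all }i\notin E\},
\]
and $J=+\infty$ elsewhere. Let $u$ have the entry $-\sqrt2\beta_i/(aM)$ on each copy of row $i$. Then
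\begin{equation}\label{e:chain}
-A^*u=\sum_{i\in E}\beta_ic_i\in\mu x+\mathcal V^\perp=\partial J(x),\qquad\|u\|\le\frac{\sqrt2\,\mu Rn}{a\sqrt M}.
\end{equation}
So $(x,u)\in\mathcal Z$, and the gap at a point $X$ is at least $\frac\mu2\|X-x\|^2$. In particular,
\begin{equation}\label{e:half}
D_{-A^*u}(X,x)\ge\mu R^2/4\qquad\text{if $X$ is supported in }[n/2].
\end{equation}
If $E=[n]$, then $\|A^*u\|=\mu R$, and proximal evaluations never enlarge $I$.

\emph{Proof of (i): proximal evaluations.} Take $n=4N+2$, let $E$ consist of the odd indices, and set $\mu=\kappa/(\sqrt2Rn)$. The $c_i$ with $i\in E$ are orthogonal, so $\|A^*u\|\le\sqrt2\|\beta\|\le\kappa$. For large $M$, also $\|u\|\le\rho$.

The rows have supports $\{1\},\{2,3\},\{4,5\},\dots$, so visits preserve any inclusion $I\subseteq[2k+1]$. The proximity operator acts separately on the pairs $\{1,2\},\{3,4\},\dots$, and maps a zero pair to zero. After $N$ evaluations, therefore, $I\subseteq[2N+1]=[n/2]$. By \eqref{e:half}, the gap is at least $R\kappa/(34N)$.

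\emph{Proof of (i): visits.} Take $E=[n]$, $M=1$, $d=n=32K$ and $\mu R=\min\{\kappa,a\rho/(\sqrt2n)\}$. Arrange the rows in a uniformly random order. All these problems lie in $\mathcal C$. At every moment $I=[i]$ for some $i\ge0$, with $[0]=\emptyset$, and only a visit to the row containing $c_{i+1}$ enlarges $I$. Call this period stage $i$.

Fix the random choices of the method. The answers received before stage $i$ are determined by the positions of $c_1,\dots,c_i$. Given these positions, that of $c_{i+1}$ is uniform among the other $n-i$. Hence, for $i<n/2$, stage $i$ is completed within $n/4$ visits with probability at most $1/2$.

The budget of $Kn$ visits allows at most $4K$ completed stages that are longer than $n/4$. So the expected number of completed stages among the first $n/2$ is at most $n/4+4K=3n/8$. By Markov's inequality, the final set $I$ is contained in $[n/2]$ with probability at least $1/4$. By \eqref{e:half}, for some order of the rows the expected gap is at least
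\[
\frac{\mu R^2}{16}\ge\frac1{725}\min\Big\{R\kappa,\frac{Ra\rho}K\Big\}.
\]

\emph{Proof of (i): noise.} Let $\delta>0$ and $p=1$. Let $A$ have $d$ entries equal to $\delta/(R\sqrt d)$, with $d$ so large that they are at most $a$. Take $J(y)=\frac\mu2y^2$ with $\mu R^2=\min\{R\kappa,\rho\delta\}$. Let $x=\pm R$, $b=Ax$ and $b^\delta=0$. The multiplier $u=-\mu xA/\|A\|^2$ satisfies $|A^*u|=\mu R\le\kappa$ and $\|u\|=\mu R^2/\delta\le\rho$. Both signs give problems in $\mathcal C$ with the same data. For one of them the expected gap is at least $\mu R^2/2$.

The largest of these three lower bounds is at least $\Delta/(3\cdot725)$. This proves (i).

\emph{Proof of (ii).} Let $\tau=R/\kappa$ and $X=\prox_J^{\tau\Id}(0)$. By \eqref{e:breg},
\[
\tau D_\xi(X,x)\le\scal{-X-\tau\xi}{X-x}\le\tfrac14\|x+\tau\xi\|^2\le R^2 .
\]
Thus one proximal step gives a gap of at most $R\kappa$.

For the other term, run PDR with $m=1$, with $N'=\min\{N,\lfloor\sqrt dK\rfloor\}$ outer iterations, and with $\ell=\lceil dK/N'\rceil\ge\sqrt d$. The number of passes is $N'\ell/d\in[K,2K]$. Since $\|A\|\le\sqrt d\,a$, condition \eqref{e:class} holds with $\kappa'=\min\{\kappa,\sqrt d\,a\rho\}$ in place of $\kappa$. Moreover, $\kappa'/N'\le\kappa/N+2a\rho/K$. The claim follows from \eqref{e:three}.

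\emph{Proof of (iii).} Take $E=[n]$, $n=2K$ and $\mu R=\min\{\kappa,\bar a\rho/(4K)\}$. The matrix with rows $c_i$ has norm at most $2$, so $\|A\|\le\bar a$. By \eqref{e:chain}, $\|u\|\le4K\mu R/\bar a\le\rho$. A synchronous pass adds at most the next coordinate to $I$, so the output is supported in $[n/2]$. Now apply \eqref{e:half}.\qed

\begin{remark}\label{r:holder}
In the last problem $A$ is injective, so $\xi=-A^*u=(A^*A)^{\nu/2}\omega$ for some $\omega$. By H\"older's inequality, $\|\omega\|\le\|\xi\|^{1-\nu}\|u\|^\nu\le\mu R(4K/\bar a)^\nu$. The gap is therefore at least $\frac14\|\omega\|R\,(\bar a/(4K))^\nu$. To guarantee the accuracy of Example~\ref{ex:holder}, a synchronous method needs a number of passes of order $\bar aR/\delta$, with a constant depending on $\nu$. The plain primal-dual method makes one proximal evaluation per pass.
\end{remark}

\end{document}
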